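# THE SIZE OF EFFICIENT FRONTIERS FOR TIME-CONSISTENT EXTENSIONS OF AVaR

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a scenario tree with $N$ nodes, constraints on average value-at-risk (AVaR) and on its time-consistent (nested) extension both have linear formulations of size $O(N)$. We show that the exact mean-risk efficient frontiers can nevertheless differ superpolynomially in size. We consider long-only portfolios that are chosen at time zero. With three assets, the frontier has $O(N^3)$ corners under AVaR. Under nested AVaR at any fixed level in $(0,1)$, the largest number of corners over all trees and assets is $N^{(1/2+o(1))\log_2N}$. With two assets, it is of order $N^2$. With $d+1$ assets and at most $T$ periods, it is $N^{\Theta(d\min(T,\log N))}$ for $T\ge2$, $2\le d\le\sqrt N$, and large $N$. The lower bounds hold already for final values, and the upper bounds hold also for value processes. For fixed $d$, the number is polynomial if the nodes of each nonterminal stage have the same number (at least two) of children.

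**Key words.** multistage stochastic linear programming, average value-at-risk, time consistency, efficient frontier, parametric complexity

**AMS subject classifications.** 90C15, 90C31, 90C60

## 1. Introduction.

A mean-risk problem maximizes the expectation of an uncertain financial value while a risk-adjusted value is kept above a threshold. The threshold is rarely known in advance. A decision maker therefore asks for the *efficient frontier*, which records the optimal expectation for every threshold. For average value-at-risk (AVaR) on finitely many scenarios, the problem is a linear program [12]. The frontier is then a polygonal line, and frontiers of this kind can be traced by the parametric simplex method [14].

With several periods, AVaR is made time consistent by applying it recursively [1]. Densing [5] showed that the recursion can be written with a constant number of linear constraints and variables per node of a scenario tree, also if intermediate values are taken into account. He reports that the resulting problem took hardly more time to solve than its AVaR counterpart in an application. Kováčová and Rudloff [9] compute entire frontiers for recursive risk measures. We ask whether the similarity to AVaR extends from a single threshold to the entire frontier.

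It does not, even for a buy-and-hold portfolio of three assets. For example, at every level there is a tree with twelve periods and fewer than 35,000 scenarios on which the frontier has at least $2^{65}$ corners. For three assets and $N$ nodes, the worst case is $N^{(1/2+o(1))\log_2N}$ corners, whereas AVaR gives $O(N^3)$. Hence, no reformulation of the linear program in [5] allows the frontier to be listed in polynomial time. Moreover, the auxiliary variables of that program cannot be replaced by polynomially many linear inequalities in the portfolio weights.

In section 2, we state the main result and write the recursion as a formula. For two assets, the worst case is quadratic, whatever the number of periods (section 3). The lower bounds for three or more assets come from an explicit construction in which each period multiplies the number of corners (section 4). We then prove matching upper bounds and show that superpolynomial growth does not occur on evenly branching trees (section 5).

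The closest bounds that we know concern a single period. There, the test probabilities of AVaR form a section of a box, and counting corners is a question about sections of zonotopes. Planar sections of three-dimensional zonotopes can have quadratically many vertices; see [2, 13]. Thus, the new point for two assets is that nesting does not raise this order and attains it with equal probabilities. Polynomial bounds for a fixed number of parameters are known more generally for polymatroids and related polytopes [17]. Our lower bound shows that they do not extend to the test probabilities of nested AVaR. Growth of type $N^{\Theta(\log N)}$ is known for parametric shortest paths [4, 7, 8]. There, many paths share the same subgraph, whereas a scenario tree uses the value of each subtree only once.

We adapt several known ideas. The composition of zigzag functions is familiar from neural networks [15] and has a counterpart in [13]. The upper bounds use the balancing of formulas [3], the counting of cells in a parallel computation [11], a halving recursion in the spirit of [8], and the reduction of Minkowski sums to few summands [16].

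All probability spaces are finite, and profits are positive. The level $\alpha\in(0,1)$ is fixed. Logarithms have base 2, and $(\cdot)^+=\max(\cdot,0)$. A *piece* of a concave piecewise affine function is a maximal full-dimensional convex subset of its domain on which the function is affine.

## 2. Efficient frontiers on a scenario tree.

In this section, we define the frontier, state the main result, and provide two lemmas that are used throughout.

A scenario tree has positive transition probabilities, and all its terminal nodes (the scenarios) are at the horizon $T\ge1$. An *asset* is an adapted value process, and a *portfolio* is a convex combination of $d+1$ given assets. Equivalently, a portfolio is a point $\theta$ of a $d$-dimensional simplex $\Delta\subset\mathbb R^d$, and its value $x_n(\theta)$ in node $n$ is an affine function of $\theta$. All such simplices are affinely equivalent, so we may choose $\Delta$ freely.

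The risk-adjusted value in a terminal node is $r_n=x_n$. In a node with children $n_1,\dots,n_b$ and transition probabilities $p_1,\dots,p_b$, it is

$$
r_n=\min\Big(x_n,\ \min\Big\{\sum_iw_ir_{n_i}:\ 0\le w_i\le\frac{p_i}{\alpha},\ \sum_iw_i=1\Big\}\Big).\tag{2.1}
$$

This is the extension of AVaR in [5, Defs. 2.1 and 3.3]. In a *final-value problem*, the term $x_n$ in (2.1) is omitted, which is the special case of large constant intermediate values. We write $R(\theta)$ for the risk-adjusted value in the root and $M(\theta)=\mathbb E[X_T(\theta)]$ for the expected final value. The mean-risk problem with threshold $\rho$ is

$$
\max\{M(\theta):\ R(\theta)\ge\rho,\ \theta\in\Delta\},\tag{2.2}
$$

which is an instance of [5, eq. (5.1)].

**Definition 2.1** (frontier). *The* efficient frontier *is the set of componentwise maximal points of the polyhedron*

$$
D=\{(\mu,\rho):\ \mu\le M(\theta)\text{ and }\rho\le R(\theta)\text{ for some }\theta\in\Delta\}.
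$$

*Its* corners *are the extreme points of $D$. We denote by $\kappa(N,T,d)$ the largest number of corners for $d+1$ assets on a tree with at most $N$ nodes and horizon at most $T$.*

**Proposition 2.2** (size of the frontier). *For every $\alpha\in(0,1)$, the following hold.*

(i) *$\kappa(N,\infty,1)=\Theta(N^2)$.*

(ii) *$\kappa(N,\infty,2)=N^{(1/2+o(1))\log N}$ as $N\to\infty$.*

(iii) *There are absolute constants $c,C,N_0>0$ such that for $N\ge N_0$, $T\ge2$, and $2\le d\le\sqrt N$,*

$$
N^{c\,d\min(T,\log N)}\le\kappa(N,T,d)\le N^{C\,d\min(T,\log N)}.
$$

*All lower bounds hold for final-value problems.*

The proof occupies sections 3 to 5. For comparison, we first bound the frontier of AVaR.

**Lemma 2.3** (counting cells). *Suppose that the domain of $M$ and $R$ is partitioned into $k$ relatively open convex cells on each of which both functions are affine. Then there are at most $k$ corners.*

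*Proof.* An extreme point of $D$ equals $(M(\theta),R(\theta))$ for some $\theta$. The image of the cell of $\theta$ is a relatively open convex subset of $D$ that contains this extreme point. Hence, it is a single point. □

Recall that $H$ affine functions on $\mathbb R^d$ have at most

$$
(2H+1)^d\tag{2.3}
$$

sign patterns in $\{-,0,+\}^H$. This follows by induction, because a new hyperplane adds two patterns for each cell that it cuts. At any level $\beta\in(0,1)$, we have [12]

$$
\mathrm{AVaR}^\beta[X_T]=\max_{q\in\mathbb R}\Big(q-\frac1\beta\mathbb E[(q-X_T)^+]\Big).
$$

We apply Lemma 2.3 on $\Delta\times\mathbb R$ to the function under the maximum. The cells are given by the relatively open faces of $\Delta$ and the signs of $q-x_n(\theta)$. For $S$ scenarios, the frontier of AVaR therefore has at most $2^{d+1}(2S+1)^{d+1}$ corners.

It is convenient to allow slightly more general operations than those in (2.1).

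**Definition 2.4** (formula). *A* gate *is a function*

$$
g(r)=\min\Big\{\sum_iw_ir_i:\ \underline w_i\le w_i\le\overline w_i,\ \sum_iw_i=1\Big\},
$$

*where $\underline w_i\ge0$ and the feasible set is nonempty. Input $i$ is* free *if $\underline w_i<\overline w_i$. The gate is* plain *if all $\underline w_i=0$ and $\sum_i\overline w_i\le2$. A* formula *is a rooted tree with affine functions of $\theta$ in its leaves and gates in its other nodes. Its* size *is the number of leaves.*

We identify a formula $F$ with the function that it computes, and $F_v$ is the subformula at node $v$. Minima and averages are gates. In particular, $R$ is a formula of size at most $N$ and depth at most $2T$. Gates have two elementary properties.

(G1) A gate is concave and nondecreasing, and $g(\lambda r+c\mathbf 1)=\lambda g(r)+c$ for $\lambda\ge0$ and $c\in\mathbb R$. Hence, formulas are concave. A formula can be multiplied by a positive number, or increased by an affine function, by changing only its leaves.

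(G2) Optimal weights are obtained greedily: start at the lower bounds and raise the weights of the free inputs in increasing order of their values. These weights depend only on that order, and at most one of them lies strictly between its bounds.

Formulas with plain gates can be realized at every level.

**Lemma 2.5** (realization). *Let $F$ be a formula of depth $T\ge1$ with $s$ leaves and $t$ gates, all plain. Let $\ell$ be affine. Then there is a final-value problem with horizon $T$ and $s+2t$ scenarios such that $R=F$ and $M-\ell$ is constant on $\Delta$.*

*Proof.* We proceed from the leaves to the root. At a gate $g$, give input $i$ the transition probability $\alpha(1-\alpha)\overline w_i$; we may assume that $\overline w_i>0$. Add a *low* child with probability $\alpha^2$ and a *high* child with the remaining probability, which is at least $(1-\alpha)^2$. Their values are constants below and above all inputs on $\Delta$, respectively.

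By (G2), the low child receives weight $\alpha$ in (2.1), and the high child receives weight zero. The other children share the weight $1-\alpha$ with upper bounds $(1-\alpha)\overline w_i$. The value of the node is thus $(1-\alpha)g(r)$ plus a constant. An increasing affine transformation of all final values below the node turns it into $g(r)$.

Extend each leaf to time $T$ by a chain of nodes with one child. Finally, the value of the high child of the root can be replaced by any affine function that is large enough on $\Delta$, without changing $R$. Choose its linear part such that $M-\ell$ is constant. □

## 3. Two assets.

In this section, we prove Proposition 2.2(i) in the following more precise form.

**Proposition 3.1** (two assets). *Let $d=1$.*

(i) *The frontier has at most $N^2+1$ corners.*

(ii) *For every $T\ge1$, there is a final-value problem with fewer than $6\cdot2^T$ nodes and more than $4^T/3$ corners.*

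(iii) *If $\alpha=2/3$, there is a final-value problem on the complete binary tree with $S=2^T$ equally likely scenarios that has more than $S^2/6$ corners.*

Part (iii) already separates the extension from AVaR. For equally likely scenarios, the breakpoints of AVaR come from at most two levels in an arrangement of $S$ lines. Each level has $O(S^{4/3})$ vertices [6], so the frontier of AVaR has $O(S^{4/3})$ corners.

For the upper bound we need a lemma, which is also used in section 5.

**Lemma 3.2** (restriction to a line). *On every line, a formula of size $s$ has at most $s^2$ pieces.*

*Proof.* Let the inputs $F_i$ of a gate have $m_i$ pieces on the line. On a piece of $F_j$, the difference $F_i-F_j$ is concave, so the set where it is nonnegative is an interval. We cut the line at the breakpoints of all inputs. For each pair $i,j$, at most $2\min(m_i,m_j)$ further cuts then fix the weak order of $F_i$ and $F_j$ between consecutive cuts. By (G2), the number $m$ of pieces of the output satisfies

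$$
m\le\sum_im_i+2\sum_{i<j}\min(m_i,m_j)\le\Big(\sum_i\sqrt{m_i}\Big)^2.
$$

A leaf has one piece, and the claim follows by induction. □

*Proof* (Proposition 3.1). Every corner is the image of an endpoint of a piece of $R$, so (i) follows from Lemma 3.2.

For the lower bounds, we use the plain gate $g=\frac34\min+\frac14\max$ with two inputs, whose upper bounds are both $3/4$. For a finite set $A\subset\mathbb R$, let

$$
\delta_A(x)=\min_{a\in A}(x-a)^2,\qquad f_A(x)=\delta_A(x)-x^2=\min_{a\in A}(a^2-2ax).
$$

The function $f_A$ has $|A|$ pieces. Let $A_0=\{0,2,\dots,2m-2\}$ and $A_1=\{1,3,\dots,2m-1\}$. For every $x$, nearest points in $A_0$ and in $A_1$ can be chosen as adjacent integers $i$ and $i\pm1$, where $i$ is the nearer one. Since

$$
\tfrac34(x-i)^2+\tfrac14(x-i\mp1)^2=(x-i\mp\tfrac14)^2+\tfrac3{16},
$$

we obtain $g(\delta_{A_0},\delta_{A_1})=\delta_B+3/16$. Here, $B=\{\frac14,\frac34,\dots,2m-\frac54\}$ is an arithmetic progression with $4m-2$ terms.

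Now shift and scale the sets and apply (G1). For every progression $B$ with $4m-2$ terms, we find progressions $A_0,A_1$ with $m$ terms such that $g(f_{A_0},f_{A_1})-f_B$ is constant. The recursion $m_0=1$, $m_{t+1}=4m_t-2$ has the solution $m_T=(4^T+2)/3$. By induction, $f_A$ is a complete binary formula of depth $T$ with gates $g$ for every progression $A$ with $m_T$ terms.

Choose $A\subset(0,\infty)$ and an interval $\Delta$ that contains $A$ in its interior. Then $f_A$ is strictly decreasing. Lemma 2.5 with $\ell(x)=x$ gives a frontier with $m_T$ segments. The tree has

$$
2^{T+1}-1+\sum_{t=0}^{T-1}2^{t+1}(T-t)<6\cdot2^T
$$

nodes, which proves (ii).

If $\alpha=2/3$, then $g$ is AVaR for two equally likely children, so $R=f_A$ needs no additional nodes. At least $(m_T-1)/2$ slopes of $R$ lie strictly on the same side of the slope of $M$. Adding a linear function to all final values shifts all slopes equally. We can therefore make these slopes opposite in sign to that of $M$. The corresponding pieces give distinct segments of the frontier, which proves (iii). □

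## 4. Lower bounds for three or more assets.

In the previous section, the number of pieces was limited because a concave function crosses an affine function at most twice. In the plane, two concave functions can form a map that covers a square many times. In this section, we compose such maps.

**Proposition 4.1** (many corners). *Let $m,h,k_1,\dots,k_h$ be positive integers. There is a final-value problem with $2m+1$ assets, horizon $h+1$, and at most*

$$
m\,2^h\Big(6+\sum_{j=1}^hk_j2^{-j}\Big)\tag{4.1}
$$

*scenarios whose frontier has at least $\frac12(k_1\cdots k_h)^m$ corners.*

For an integer $k\ge1$ and $e\in\{0,1\}$, let $I_e$ be the set of integers of parity $e$ in $[0,k]$. We define

$$
\varphi_e(z)=\min_{i\in I_e}\big(2(k+1-i)z+i^2\big)=2(k+1)z-z^2+\min_{i\in I_e}(z-i)^2.\tag{4.2}
$$

With $A=(k+1)^2$, the map $\Psi_k:\mathbb R^2\to\mathbb R^2$ has the components

$$
\Psi_{k,e}(x,y)=\varphi_e(kx)+(A+1)y-A,\qquad e=0,1.
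$$

Both components are concave and piecewise affine, and all their slopes in $x$ and in $y$ are at least one. These properties are preserved under composition.

**Lemma 4.2** (covering map). *Let $U=(0,1)^2$.*

(i) *Under $\Psi_k$, every point has finitely many preimages, and every point of $U$ has at least $k$ preimages in $U$.*

(ii) *Let $F$ and $G$ be formulas. On $\Delta$, the function $\Psi_{k,e}(F,G)$ is given by a formula that consists of the trees of $F$ and $G$, one further plain gate, and at most $k/2$ further leaves.*

*Proof.* (i) The equation $\Psi_k(x,y)=(\xi,\eta)$ is equivalent to

$$
(\varphi_0-\varphi_1)(kx)=\xi-\eta,\qquad y=\frac{\xi+A-\varphi_0(kx)}{A+1}.
$$

The functions $\varphi_0$ and $\varphi_1$ have no slope in common, so there are finitely many solutions. By (4.2), their difference takes the values $-1$ and $1$ alternately at $0,1,\dots,k$. If $(\xi,\eta)\in U$, then $|\xi-\eta|<1$, and there is a solution with $kx\in(i,i+1)$ for each $i=0,\dots,k-1$. We have $0\le\varphi_0\le A$ on $[0,k]$, so these solutions satisfy $0<y<1$.

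(ii) Let $a=2(k+1-e)$. Then

$$
\varphi_e(z)=az+e-4\sum_{c\in J}(z-c)^+,
$$

where $J$ is the set of midpoints of consecutive elements of $I_e$. Note that $|J|\le k/2$ and $4|J|<a$. Consider the gate with zero lower bounds and the following inputs:

- $kF$, with upper bound $1/2$;
- the constants $c\in J$, each with upper bound $2/a$;
- $(A+1)G/a-K$, with upper bound $1/2$.

This gate is plain. For a large constant $K$, the last input is the smallest on $\Delta$ and receives weight $1/2$. The constants below $kF$ receive their upper bounds, and $kF$ receives the rest. The output is

$$
\frac{kF}2-\frac2a\sum_{c\in J}(kF-c)^++\frac{(A+1)G}{2a}-\frac K2,
$$

which is $\Psi_{k,e}(F,G)/(2a)$ plus a constant. The claim follows from (G1). □

*Proof* (Proposition 4.1). The proof has three steps. Let $\Lambda=\Psi_{k_h}\circ\dots\circ\Psi_{k_1}$, and let $F$ and $G$ be the two components of the $m$-fold iterate $\Lambda^m$.

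*Step 1.* We construct a convex curve with many segments. The function $F$ is concave, and its slopes in both variables are at least one. Hence, $\{F=1/2\}$ is the graph of a convex, strictly decreasing, piecewise affine function $\gamma:\mathbb R\to\mathbb R$, and

$$
\gamma(x)\le y+\big(\tfrac12-F(x,y)\big)^+\quad\text{for all }x,y.\tag{4.3}
$$

By Lemma 4.2(i), the system $F=G=1/2$ has finitely many solutions, and at least $(k_1\cdots k_h)^m$ of them lie in $U$. A segment of the graph of $\gamma$ contains at most two solutions. Indeed, a concave function that takes the same value at three points of a line is constant between them, so three solutions would give infinitely many. Therefore, $\gamma$ has at least $\frac12(k_1\cdots k_h)^m$ pieces on $[0,1]$.

*Step 2.* We turn the curve into a frontier. Let $\theta=(z_1,\dots,z_m)\in(\mathbb R^2)^m$ with $z_1=(x,y)$. Let $c_1,\dots,c_{2m-2}$ be the components of $\Lambda(z_j)-z_{j+1}$ for $j<m$, and let $c_{2m-1}$ be the first component of $\Lambda(z_m)$ minus $1/2$. Let $L\ge1$ be a Lipschitz constant of $\Lambda$ in the maximum norm. We set

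$$
V=\sum_i(-c_i)^+,\qquad K=mL^m,\qquad R=-y-KV,\qquad M=-x.
$$

We have $z_{j+1}\le\Lambda(z_j)+V\mathbf 1$. Since $\Lambda$ is nondecreasing, induction gives $z_{j+1}\le\Lambda^j(z_1)+jL^jV\mathbf 1$ for $j<m$. Applying $\Lambda$ once more and using $c_{2m-1}\ge-V$, we obtain $F(z_1)\ge1/2-KV$. By (4.3), it follows that

$$
R(\theta)\le-\gamma(x)\quad\text{for all }\theta.
$$

Equality holds if $y=\gamma(x)$ and $z_{j+1}=\Lambda(z_j)$ for all $j<m$. Choose a simplex $\Delta$ that contains these points for $0\le x\le1$. Since $\gamma$ is strictly decreasing, the frontier contains the curve $(-x,-\gamma(x))$, $0\le x\le1$. It has the required number of corners by Step 1. Adding a constant to $M$ does not change this number.

*Step 3.* We construct the tree. By Lemma 4.2(ii), each component of $\Psi_{k_j}\circ\dots\circ\Psi_{k_1}$, applied to any $z_i$, is given on $\Delta$ by a formula of depth $j$ with plain gates. Let $a_j$ be the largest number of leaves plus twice the number of gates among these formulas. Then $a_0=1$ and $a_j\le2a_{j-1}+k_j/2+2$, so

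$$
a_h\le2^h\Big(3+\sum_{j=1}^hk_j2^{-j-1}\Big).
$$

The function $R$ is the output of one more plain gate. Its inputs are $-y$, with upper bound 1, and the $2m-1$ functions $-y+2mKc_i$, each with upper bound $1/(2m)$. By (G1), the latter have the same trees as the components of $\Lambda$. Lemma 2.5 with $\ell=-x$ gives a problem with horizon $h+1$ and at most $(2m-1)a_h+3$ scenarios, which is bounded by (4.1). □

*Proof* (lower bounds in Proposition 2.2(ii) and (iii)). The number of nodes is at most $h+2$ times the number of scenarios.

For (ii), let $m=1$ and $k_j=2^j$. We obtain at most $(h+6)2^h$ scenarios and at least $2^{h(h+1)/2-1}$ corners. The largest $h$ with $(h+2)(h+6)2^h\le N$ is $(1-o(1))\log N$, which gives the bound. (The example in the introduction is the case $h=11$.)

For (iii), let

$$
m=\lfloor d/2\rfloor,\qquad h=\min\big(T-1,\lfloor\tfrac14\log N\rfloor\big),\qquad k_j=\lceil N^{1/8}\rceil.
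$$

If $d$ is odd, we repeat one asset. The tree has $O(N^{7/8}\log N)$ nodes, and there are at least $\frac12N^{mh/8}$ corners. For large $N$, we have $m\ge d/3$ and $h\ge\min(T,\log N)/8$, and the bound follows. □

Under a fixed optimal basis, the optimal value of a linear program is affine in its right-hand side. Hence, a parametric simplex method that traces (2.2) needs at least one basis per segment of the frontier.

The construction also limits formulations by cuts, which are used for AVaR in [10]. Take $m=1$ and $k_j=2^j$, and apply Lemma 2.5 directly to $F$. By Step 1, the set $\{\theta\in\Delta:R(\theta)\ge1/2\}$ of acceptable portfolios is then a polygon with at least $N^{(1/2-o(1))\log N}$ edges. An exact description without auxiliary variables needs that many linear inequalities.

In [5, sect. 5], transition probabilities below $\alpha$ are suggested to avoid worst-case valuations. This condition does not prevent superpolynomial growth. Take $m=1$ and $k_j=2^h$ for all $j$, and replace every child by $\lfloor1/\alpha\rfloor+1$ equally likely copies of its subtree. This changes neither $M$ nor $R$. The tree has $N=2^{O(h)}$ nodes, and there are at least $2^{h^2-1}=N^{\Omega(\log N)}$ corners, with constants that depend on $\alpha$.

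For rational $\alpha$, the scenarios can in addition be made equally likely. Along a scenario, at most one transition probability depends on $k_j$. All scenario probabilities are therefore multiples of $1/(c^{h+1}2^h(2^h+1))$, where the integer $c$ depends only on $\alpha$. Splitting the terminal nodes accordingly keeps $N=2^{O(h)}$.

## 5. Upper bounds.

In this section, we complete the proof of Proposition 2.2. We first treat any number of assets and then determine the constant for three assets.

**Proposition 5.1** (any number of assets). *There is an absolute constant $C$ such that $\kappa(N,T,d)\le N^{Cd\min(T,\log N)}$ for all $N\ge2$ and $T,d\ge1$.*

*Proof.* We start with the relatively open faces of $\Delta$ and refine this partition in *rounds*. A round splits each cell by the signs of $N^{O(1)}$ affine functions, which may depend on the cell. By (2.3), it multiplies the number of cells by at most $N^{O(d)}$. By Lemma 2.3, it suffices to make $R$ affine on all cells in $O(\min(T,\log N))$ rounds.

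If the inputs of a gate are affine, one round orders them and makes the output affine by (G2). Hence, $2T$ rounds suffice. We show in two steps that $O(\log N)$ rounds suffice as well.

*Step 1.* A *context* is a subformula in which one subformula has been replaced by a real variable $r$. Its size is the number of its remaining leaves. We call a formula *settled* on a cell if it is affine there. A context is settled if, for $\theta$ in the cell and all $r$, it is the minimum of at most $N^2$ functions $a_ir+b_i(\theta)$ with $a_i\ge0$ constant and $b_i$ affine.

If a context is the minimum of $N^{O(1)}$ such functions, one round settles it. Indeed, for $a_i\ne a_j$, the value of $r$ at which two of the functions cross is affine in $\theta$. One round orders all these values and all $b_i$. This determines which functions form the pieces in $r$, and by Lemma 3.2 at most $N^2$ functions are needed.

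It follows that a composition of two settled contexts can be settled in one round. One round also settles a settled context into which an affine function is substituted. Finally, consider a gate with one input $r$ and otherwise affine inputs. After the affine inputs are ordered, the gate is the minimum of at most $N$ affine functions, one for each position of $r$ in the order. So one round settles this gate, too.

*Step 2.* Let $t(s)$ be the number of rounds needed for formulas and contexts of size at most $s$. Disjoint parts of $R$ can be treated in the same rounds. Formulas of size one and contexts of size zero are already settled.

In a formula of size $s\ge2$, take a lowest gate with more than $s/2$ leaves below it. Its inputs and the context above it have size at most $s/2$. By Step 1, the formula is settled in $t(s/2)+O(1)$ rounds.

In a context of size $s\ge1$, take the lowest gate on the path from $r$ to the root with more than $s/2$ of the remaining leaves below it. The contexts below and above this gate have size at most $s/2$. Its other inputs are formulas of size at most $s$, which we have just treated. Again, $t(s/2)+O(1)$ rounds suffice. Hence, $t(N)=O(\log N)$. □

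For $d=2$, let $P(s)$ be the largest number of pieces on the triangle $\Delta$ of a formula of size at most $s$.

**Proposition 5.2** (three assets). *We have $\kappa(N,\infty,2)\le9P(N)$ and $P(s)\le s^{(1/2+o(1))\log s}$.*

The proof uses the following facts about the plane.

**Lemma 5.3** (planar subdivisions).

(i) *If $k$ convex polygons tile $\Delta$, they have at most $9k$ edges in total.*

(ii) *If a formula of size $s$ is locally affine in the interior of $\Delta$ outside $k$ lines, it has at most $1+2ks^2$ pieces.*

(iii) *If several formulas have total size $s$ and $k$ pieces in total, the common refinement of their pieces consists of at most $1+18ks^2$ polygons.*

*Proof.* (i) Each polygon has at most three edges on the boundary of $\Delta$. Each of its other edges shares a segment with a neighbor, and by convexity different edges have different neighbors. The graph of neighbors is planar, so its degrees sum to at most $6k$.

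(ii) If there are several pieces, each has an edge on one of the lines. For each line, take a sufficiently close parallel on either side. The interior of every piece is met by one of these $2k$ parallels. By concavity, different pieces whose interiors meet a line give different pieces on that line. The claim follows from Lemma 3.2.

(iii) A sum of concave functions is affine on a convex set only if each summand is. Hence, the refinement consists of the pieces of the average, which is a formula of size $s$. Apply (i) and (ii). □

*Proof* (Proposition 5.2). Every corner is the image of a vertex of a piece of $R$, so the first claim follows from Lemma 5.3(i). For the second claim, we show that for all positive integers $j$ and $\sigma$,

$$
P(s)\le c_j\,s^{j+9}P(\sigma),\qquad s=2^j\sigma,\tag{5.1}
$$

where $c_j$ depends only on $j$. Starting from $P(1)=1$, this gives

$$
\log P(2^{jk})\le k\log c_j+\tfrac12j(j+9)k(k+1).
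$$

Since $P$ is nondecreasing, we obtain $\limsup_{s\to\infty}\log P(s)/(\log s)^2\le\frac12(1+9/j)$. The claim follows as $j\to\infty$.

We prove (5.1) in four steps. Let $F$ be a formula of size greater than $\sigma$ and at most $s$. A node is *large* if it has more than $\sigma$ leaves below it. A *twig* is a node that is not large but has a large parent. The twigs have disjoint sets of leaves, so there are at most $s$ twigs.

*Step 1.* We reduce to the case in which each gate has at most one free large input. The large nodes form a tree with fewer than $2^j$ terminal nodes. Hence, at most $2^{j+1}$ large nodes have a large sibling. For each of these nodes, we fix its weight at the lower bound, fix it at the upper bound, or leave its bounds unchanged. We require that at most one of each group of large siblings is left unchanged, and we discard infeasible choices.

This gives at most $3^{2^{j+1}}$ formulas. Each is at least $F$, and by (G2) one of them equals $F$ at any given $\theta$. So $F$ is their minimum and has at most as many pieces as they have in total. The number of formulas can be absorbed in $c_j$. From now on, $F$ denotes one of them.

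*Step 2.* We make the twigs affine. Consider the formulas $\min(F_v,F_{v'})$ for all pairs of twigs, including $v=v'$. They have total size at most $2s^2$ and at most $2s^2P(\sigma)$ pieces in total. We call the polygons of their common refinement *cells*. On a cell, all twigs are affine and keep a fixed weak order.

By Lemma 5.3, there is a number $B=O(s^6P(\sigma))$ with two properties. First, the cells have at most $B$ edges in total. Second, any formula of size at most $\sigma$ has at most $B$ pieces if we count its pieces separately on each cell and add up.

*Step 3.* We bound the vertices of level sets. A *pair* $(u,v)$ of a formula $G$ consists of a free large input $u$ and a twig $v$ of the same gate. There are at most $s$ pairs. A pair gives two smaller formulas: the subformula $G_u$, and the formula $G^{u,v}$ obtained by deleting $G_u$ and adding the weight bounds of $u$ to those of $v$. Their sizes sum to the size of $G$, and

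$$
G^{u,v}(\theta)=G(\theta)\quad\text{whenever }G_u(\theta)=F_v(\theta).\tag{5.2}
$$

A formula is *derived* if it is obtained from $F$ by zero or more such operations, where the nodes keep their labels "large" and "twig." The remaining twigs are unchanged, and each gate still has at most one free large input.

For a derived formula $G$, a twig $v_0$ of $F$, and a cell $C$, let $e_C(G,v_0)$ be the largest number of vertices of the convex polygon

$$
Q_\lambda=\{\theta\in C:\ G(\theta)-F_{v_0}(\theta)\ge\lambda\},\qquad\lambda\in\mathbb R.
$$

The polygon may be degenerate or empty. Let $E_i$ be the maximum of $\sum_Ce_C(G,v_0)$ over all $v_0$ and all derived $G$ of size at most $2^i\sigma$, with $E_i=0$ if there are none. The polygon $Q_\lambda$ is described by one inequality per edge of $C$ and one per piece of $G$ on $C$. Hence, $E_0\le2B$. We claim that

$$
E_i\le2B+2sE_{i-1},\qquad i\ge1.\tag{5.3}
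$$

Fix $G$, $v_0$, and $C$, and let $\lambda$ attain the maximum. As $\varepsilon\downarrow0$, the polygons $Q_{\lambda-\varepsilon}$ converge to $Q_\lambda$, so they eventually have at least as many vertices. By lowering $\lambda$ slightly, we may therefore assume that none of the functions $G^{u,v}-F_{v_0}$ is identically $\lambda$ on an open set.

A line contains at most two vertices of $Q_\lambda$. In particular, there are at most two on each edge of $C$. Now let $\theta$ be a vertex in the interior of $C$. Then $G(\theta)-F_{v_0}(\theta)=\lambda$, and $G$ is not affine near $\theta$. Descending from the root, we find a large gate that is not affine near $\theta$, although all its inputs are. By (G2), its free inputs do not keep a fixed weak order near $\theta$. The twigs do, so there is a pair $(u,v)$ such that $G_u-F_v$ takes both signs in every neighborhood of $\theta$. Hence, $\theta$ lies on the boundary of

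$$
C\cap\{G_u-F_v\ge0\}.\tag{5.4}
$$

By (5.2), the function $G^{u,v}-F_{v_0}$ equals $\lambda$ at $\theta$. It is concave on $C$ and not constant near $\theta$, so it has no local minimum there. Hence, $\theta$ also lies on the boundary of

$$
C\cap\{G^{u,v}-F_{v_0}\ge\lambda\}.\tag{5.5}
$$

The boundary of a polygon with $e$ vertices is covered by $e$ lines. By (5.4) and (5.5), the pair $(u,v)$ therefore accounts for at most

$$
2\min\big(e_C(G_u,v),\ e_C(G^{u,v},v_0)\big)
$$

vertices of $Q_\lambda$. One of $G_u$ and $G^{u,v}$ has at most half the size of $G$, and which one does not depend on $C$. Summing over the cells and the pairs proves (5.3). It follows that $E_j\le4B(2s)^j$.

*Step 4.* We count the pieces of $F$. Suppose that $F$ is not affine near an interior point of a cell. The descent in Step 3 shows that this point lies on the boundary of a polygon (5.4) with $G=F$. These boundaries and the edges of the cells are covered by $B+sE_j$ lines. By Lemma 5.3(ii), $F$ has at most $1+2s^2(B+sE_j)$ pieces, which gives (5.1). □

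This completes the proof of Proposition 2.2. In the trees of section 4, nodes at the same time have very different numbers of children. Our last result shows that some unevenness is necessary.

**Proposition 5.4** (even branching). *Let $d$ be fixed. Suppose that for each $t<T$, all nodes at time $t$ have the same number $b_t\ge2$ of children. Then the number of corners is bounded by a polynomial in $N$ that depends only on $d$.*

*Proof.* Let $V_t$ be the largest number of pieces on $\Delta$ of a sum of $d$ functions $r_n$ at time $t$, where each summand may have its own affine data. Then $V_T=1$.

A sum of $k\ge d$ such functions has at most $k^dV_t$ pieces. To see this, translate the argument of each summand by a small generic vector. This does not decrease the number of pieces, and afterward at most $d$ summands fail to be affine near any given point. For a piece $Q$, let $\theta$ be its lexicographically smallest point. Choose $d$ summands that include all those not affine near $\theta$, and let $Q'$ be the piece of their sum that contains $Q$. The sets $Q$ and $Q'$ agree near $\theta$, so $\theta$ is also the lexicographically smallest point of $Q'$. Hence, the chosen summands and $Q'$ determine $\theta$ and then $Q$.

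We apply this bound to the $db_t$ children of $d$ nodes at time $t$. On each resulting piece, at most $db_t^2$ sign tests order the siblings, and $d$ further tests decide the outer minima in (2.1). By (2.3),

$$
V_t\le(db_t)^d(2db_t^2+1)^d(2d+1)^dV_{t+1}\le b_t^{\,c(d)}V_{t+1}
$$

for a constant $c(d)$. Since $\prod_tb_t\le N$, the function $R$ has at most $N^{c(d)}$ pieces. Its hypograph over $\Delta$ is thus a polyhedron in $\mathbb R^{d+1}$ with polynomially many facets, and hence with polynomially many vertices. Every corner is the image of one of these vertices. □

## 6. Conclusion.

We determined the worst-case growth of the mean-risk frontier under the time-consistent extension of AVaR, for long-only portfolios chosen at time zero. With two assets, the growth is quadratic. With three or more assets, the exponent is proportional to the number of periods until that number reaches the order of $\log N$. For three assets and an unrestricted horizon, the leading constant in the exponent is $1/2$. We have not determined the corresponding constant for four or more assets.

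The lower bounds concern exact frontiers and exact descriptions of the acceptable portfolios. For a single threshold, the linear program of [5] is still solvable in polynomial time, and the frontier can be approximated by solving it for several thresholds. Our results show that its auxiliary variables are essential, even if the decision has only two degrees of freedom.

## REFERENCES

[1] P. Artzner, F. Delbaen, J.-M. Eber, D. Heath, and H. Ku, *Coherent multiperiod risk adjusted values and Bellman's principle*, Ann. Oper. Res., 152 (2007), pp. 5–22.

[2] M. Bern, D. Eppstein, L. Guibas, J. Hershberger, S. Suri, and J. Wolter, *The centroid of points with approximate weights*, in Algorithms (ESA 1995), Lecture Notes in Comput. Sci. 979, Springer, 1995, pp. 460–472.

[3] R. P. Brent, *The parallel evaluation of general arithmetic expressions*, J. ACM, 21 (1974), pp. 201–206.

[4] P. J. Carstensen, *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*, Ph.D. thesis, University of Michigan, 1983.

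[5] M. Densing, *Stochastic programming of time-consistent extensions of AVaR*, SIAM J. Optim., 24 (2014), pp. 993–1010.

[6] T. K. Dey, *Improved bounds for planar k-sets and related problems*, Discrete Comput. Geom., 19 (1998), pp. 373–382.

[7] K. Gajjar and J. Radhakrishnan, *Parametric shortest paths in planar graphs*, arXiv:1811.05115, 2019.

[8] D. Gusfield, *Sensitivity Analysis for Combinatorial Optimization*, Ph.D. thesis, University of California, Berkeley, 1980.

[9] G. Kováčová and B. Rudloff, *Time consistency of the mean-risk problem*, Oper. Res., 69 (2021), pp. 1100–1117.

[10] A. Künzi-Bay and J. Mayer, *Computational aspects of minimizing conditional value-at-risk*, Comput. Management Sci., 3 (2006), pp. 3–27.

[11] K. Mulmuley, *Lower bounds in a parallel model without bit operations*, SIAM J. Comput., 28 (1999), pp. 1460–1509.

[12] R. T. Rockafellar and S. Uryasev, *Conditional value-at-risk for general loss distributions*, J. Banking Finance, 26 (2002), pp. 1443–1471.

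[13] T. Rörig, N. Witte, and G. M. Ziegler, *Zonotopes with large 2D-cuts*, Discrete Comput. Geom., 42 (2009), pp. 527–541.

[14] A. Ruszczyński and R. J. Vanderbei, *Frontiers of stochastically nondominated portfolios*, Econometrica, 71 (2003), pp. 1287–1297.

[15] M. Telgarsky, *Benefits of depth in neural networks*, in Proceedings of the 29th Conference on Learning Theory, 2016, pp. 1517–1539.

[16] C. Weibel, *Maximal f-vectors of Minkowski sums of large numbers of polytopes*, Discrete Comput. Geom., 47 (2012), pp. 519–537.

[17] *Polyhedral structures for parametric linear programs*, preprint, arXiv:2612.23316, 2026.
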